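# Near-Optimal Server Topologies for Asynchronous Semi-Decentralized Federated Edge Learning with Dynamic Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous semi-decentralized federated edge learning (SD-FEEL), an edge server mixes its model with those of its neighbors whenever its own cluster finishes training. We ask how $D$ servers should be connected when the speeds of clusters and links vary arbitrarily. Time is counted in rounds, where a round uses every link at least once and may use some links any number of times. The known guarantee in this setting is that $O(D^2)$ rounds halve the disagreement among servers. We prove that the best topology needs $D^{2/3}$ rounds, up to a factor $O(\log^{2/3}D)$. The usual fast topologies are far from optimal: the complete graph needs $\Theta(D)$ rounds, and every bounded-degree expander needs $\Omega(D/\log D)$. The exponent $2/3$ is attained by a cubic expander whose links are replaced by chains of about $D^{1/3}$ servers. The same bounds hold for deterministic pairwise gossip.

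## I. Introduction

Federated learning trains a shared model on data that stay on the client devices [1]. Coordinating the clients from an edge server keeps the latency low, but one server reaches only a few of them. SD-FEEL therefore uses several edge servers, which exchange models over a backhaul graph. Sun, Shao, Mao and Zhang [2] made this architecture asynchronous. Each cluster works to its own deadline, after which its server mixes with its neighbors using staleness-dependent weights. Their experiments use a ring, and they leave time-varying computation and communication speeds to future work. This suggests a design question: *which backhaul graph gives the fastest agreement when nothing is known about the speeds?*

With synchronous updates or Poisson clocks, agreement is governed by the spectral gap [3], so expanders are the natural choice. Even, Hendrikx and Massoulié [4] extended spectral bounds to a model with local delays and busy nodes. Such results rely on control over how often each link is used. Without this control, the best guarantee we know is that of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [5]. For doubly stochastic mixing with positive diagonals and nonzero weights at least $\alpha$, they showed that $O(D^2/\alpha)$ periods suffice if the links used in each period form a connected graph. This bound is tight for the ring, but it does not distinguish between graphs. Deterministic schedules on a fixed graph have also been studied [6], but we know of no work that determines the best graph for the worst schedule.

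In this paper, we determine the optimal consensus time up to a factor $O(\log^{2/3}D)$. We first bound the consensus time of every graph by a new expansion parameter, which counts only boundary links that are far apart. We then show that every graph of diameter $\ell$ needs $\Omega(D/\ell)$ rounds, so that a *small* diameter is harmful. A large diameter costs $\Omega(\ell^2/\log^2D)$ rounds. The two effects balance near $\ell=D^{1/3}$, where a subdivided expander achieves $O(D^{2/3})$.

Several ingredients have precedents. Tracking sums of the largest entries follows Lovász and Simonovits [7]. The potential in Lemma 3 is inspired by Gollin et al. [8], who proved that averaging can bring at most $1/(r+1)$ of a unit mass to a vertex at distance $r$. Our first slow schedule is modeled on counter-current heat exchange [9], and the second adapts the diameter bound of Alon and Milman [10].

Section II defines the model. Section III proves the upper bound, and Section IV constructs the slow schedules. Section V combines them to select a topology, and Section VI concludes.

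## II. System Model

The $D\ge2$ edge servers form a connected graph $G$, and $\mathcal N_d$ is the set of neighbors of server $d$. We study inter-cluster model aggregation. It acts on each model coordinate separately, so the state can be taken to be a vector $\mathbf x\in\mathbb R^D$. Its disagreement is $V(\mathbf x)\triangleq\sum_i(x_i-\bar x)^2$, where $\bar x$ is the mean.

In iteration $k$, one server $d$ triggers an aggregation, and $\mathbf x$ is multiplied by

$$
\mathbf P_k=\mathbf I-\sum_{j\in\mathcal N_d}p_j(\mathbf e_d-\mathbf e_j)(\mathbf e_d-\mathbf e_j)^{\mathrm T},\qquad p_j\ge0,\quad \sum_jp_j+\max_jp_j\le1. \tag{1}
$$

The last condition says that $d$ weights its own model at least as much as any neighbor's. The weights may change between iterations, and $p_j=0$ describes a link that is not ready. There are two main special cases.

- *Pairwise gossip* has a single nonzero weight, equal to $1/2$.
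- The *staleness-aware rule* of [2], with the triggering server assigned staleness zero, is

$$
p_j=\frac{\psi(\delta_k^{(j)})}{\psi(0)+\sum_{i\in\mathcal N_d}\psi(\delta_k^{(i)})}. \tag{2}
$$

Here $\psi\ge0$ is non-increasing, $\psi(0)>0$, and $k-\delta_k^{(j)}$ is the last iteration triggered by $j$.

Fix $\alpha\in(0,1/2]$. A *round* is a finite sequence of consecutive iterations in which every link receives weight at least $\alpha$ at least once. Its length is unrestricted. The *consensus time* $T_\alpha(G)$ is the least integer $t\ge1$ such that any $t$ consecutive rounds satisfy

$$
\Big\|\prod_k\mathbf P_k-\tfrac1D\mathbf 1\mathbf 1^{\mathrm T}\Big\|_{\mathrm{op}}\le\tfrac12 .
$$

Equivalently, they reduce $\sqrt{V}$ by at least half from every initial vector. Allowing only sequences generated by (2) defines $T^\psi_\alpha(G)\le T_\alpha(G)$.

For example, suppose that $G$ has maximum degree $\Delta$ and that $\psi\ge\gamma\psi(0)$ for some $\gamma>0$. Under (2), any period in which every cluster finishes once is then a round with $\alpha=\gamma/(\Delta+1)$, however large the heterogeneity gap is.

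Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Convergence Analysis

Fix an integer $R\ge1$. The *ball* of a link is the set of servers at distance less than $R$ from one of its endpoints. For a set $\mathcal A$ of servers, let $\beta_R(\mathcal A)$ be the largest number of links leaving $\mathcal A$ whose balls are pairwise disjoint. Define

$$
h_R\triangleq\min_{0<|\mathcal A|\le D/2}\frac{\beta_R(\mathcal A)}{|\mathcal A|}\in\Big[\frac2D,1\Big].
$$

For $R=1$, the chosen links are simply required to form a matching.

We fix one round and an initial vector $\mathbf x(0)$. The first lemma rewrites the round as a flow from higher to lower values.

**Lemma 1.** *There is a continuous piecewise linear path $\mathbf x(t)$, $t\in[0,1]$, ending at the output of the round, with the following properties. On each piece one link $\{u,v\}$ is active, with $x_u\ge x_v$ and $\dot x_v=-\dot x_u=q\ge0$, and all other entries are constant. Moreover, every link has a piece on which the amount moved is at least $\alpha/2$ times the value of $x_u-x_v$ at the start of that piece.*

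*Proof.* Consider one iteration, and shift the values so that $x_d=0$. Number the neighbors so that their values satisfy $|a_1|\le|a_2|\le\cdots$. In this order, move the signed amount $p_ja_j$ from $j$ to $d$ at constant speed. Together, these moves implement (1).

If $a_j\ge0$, then after the $j$-th move

$$
x_d\le a_j\sum_{i\le j}p_i\le(1-p_j)a_j=x_j .
$$

Hence $x_d\le x_j$ throughout that move. The case $a_j<0$ is symmetric. The two values differ by at most $2|a_j|$ when the move starts, which gives the last claim whenever $p_j\ge\alpha$. ∎

Let $F_t(\theta)\triangleq\sum_i(x_i(t)-\theta)_+$. This function is convex in $\theta$, and $\partial_tF_t(\theta)=-q\,\mathbb 1\{x_v<\theta<x_u\}$ for almost every $t$. Thus $f\triangleq F_0-F_1\ge0$ is the total flow across each level. For every interval $I'$,

$$
\int_{I'}f=\int_0^1q\,\big|[x_v,x_u]\cap I'\big|\,dt,\qquad V(\mathbf x(0))-V(\mathbf x(1))=2\int_{\mathbb R}f. \tag{3}
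$$

The next two lemmas concern the intervals $J\triangleq(-2,2)$ and $I\triangleq[-1,1]$. Let $n$ be the number of servers with initial value in $J$, and put

$$
\sigma\triangleq n+\frac1\alpha\int_Jf,\qquad \tau_i\triangleq\int_0^1|\dot x_i|\,\mathbb 1\{x_i\in I\}\,dt .
$$

So $\tau_i$ is the distance that the value of server $i$ travels inside $I$. We first bound the total distance from above.

**Lemma 2.** *We have $\sum_i\tau_i\le20\sigma^2+4\sigma$.*

*Proof.* Let $g$ be the chord of $F_0$ over $[-2,2]$. Each initial value in $J$ contributes at most $1$ to $g-F_0$, and the other values contribute nothing. Hence $0\le g-F_0\le n$. The function $g-F_1=f+(g-F_0)$ is concave and nonnegative on $[-2,2]$, so its maximum is at most twice its mean. Therefore

$$
0\le F_0(\theta)-F_t(\theta)\le f(\theta)\le2\sigma\qquad(|\theta|\le2,\ 0\le t\le1). \tag{4}
$$

Let $y_1(t)\ge\dots\ge y_D(t)$ be the sorted values. Since $[0,1]$ splits into finitely many intervals on which the order is fixed, $\sum_i\tau_i$ is also the total distance traveled inside $I$ by the $y_j$.

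Let $N$ be the number of initial values that are at least $2$. By (4),

$$
\begin{aligned}
\#\{i:x_i(t)\ge-1\}&\le F_t(-2)-F_t(-1)\le N+n+2\sigma,\\
\#\{i:x_i(t)>1\}&\ge F_t(1)-F_t(2)\ge N-2\sigma .
\end{aligned}
$$

Thus $y_j$ can visit $I$ only if $N-2\sigma<j\le N+n+2\sigma$. At most $5\sigma+1$ indices qualify.

Suppose that $y_j$ visits $I$, and let $s$ be the last time it does so. The sums

$$
S_l(t)\triangleq y_1(t)+\dots+y_l(t)=\min_\theta\{F_t(\theta)+l\theta\}
$$

are non-increasing in $t$. For $l\in\{j-1,j\}$ and $t=s$, the minimum is attained at $\theta=y_j(s)\in I$. So (4) gives $S_l(0)-S_l(s)\le2\sigma$ for both values of $l$. It follows that $y_j=S_j-S_{j-1}$ has total variation at most $4\sigma$ on $[0,s]$. Multiplying by $5\sigma+1$ proves the lemma. ∎

The next lemma goes in the other direction. Using a link whose endpoints disagree either reduces $V$ noticeably or causes movement of order $R^2$ near that link.

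**Lemma 3.** *Let $e$ be a link with ball $\mathcal B$. Suppose that its endpoints start on opposite sides of $J$ and that no server of $\mathcal B$ starts in $J$. Put $\varepsilon(t)\triangleq8q\,|[x_v,x_u]\cap I|$ when the active link meets $\mathcal B$, and $\varepsilon(t)\triangleq0$ otherwise. Then $E_{\mathcal B}\triangleq\int_0^1\varepsilon$ and $\tau_{\mathcal B}\triangleq\sum_{i\in\mathcal B}\tau_i$ satisfy*

$$
\frac{E_{\mathcal B}}\alpha+\frac{\tau_{\mathcal B}}{R^2}\ge2^{-10}. \tag{5}
$$

*Proof.* If neither endpoint of $e$ ever enters $[-\frac12,\frac12]$, then Lemma 1 moves at least $\alpha/2$ across this whole interval. Hence $E_{\mathcal B}\ge4\alpha$, and (5) holds. Assume from now on that an endpoint lies in $[-\frac12,\frac12]$ at some time $t_*$.

Let $\phi(s)\triangleq(1-s^2)_+^2$ and $b_i\triangleq\phi(x_i)\in[0,1]$. The derivative $\phi'$ vanishes outside $I$, is bounded by $2$ in absolute value, and is $8$-Lipschitz. At almost every time when the active link $\{i,j\}$ meets $\mathcal B$,

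$$
|\dot b_i+\dot b_j|\le\varepsilon,\qquad\text{and}\qquad b_i\ge b_j\ \Longrightarrow\ \dot b_i\le\varepsilon. \tag{6}
$$

To see this, we may assume $q>0$ and $x_i\ne x_j$. Let $\omega$ be the sign of $x_j-x_i$, so that $\dot b_i=\omega q\phi'(x_i)$ and $\dot b_j=-\omega q\phi'(x_j)$. Between $x_i$ and $x_j$, the function $q\phi'$ varies by at most $\varepsilon$, which gives the first claim. If $b_i\ge b_j$, the mean value theorem gives a point $\xi$ between them with $\omega\phi'(\xi)\le0$, which gives the second.

Let $r_i$ be the distance from $i$ to the nearer endpoint of $e$. Put $w_i\triangleq(1-r_i/R)_+$, which is positive exactly on $\mathcal B$, and $W\triangleq\sum_iw_ib_i$. Then $W(0)=0$, and $W$ changes only when the active link $\{i,j\}$ has an endpoint $i\in\mathcal B$. In that case $\dot W=w_j(\dot b_i+\dot b_j)+(w_i-w_j)\dot b_i$, where $|w_i-w_j|\le1/R$. Consequently,

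$$
W(t)\le E_{\mathcal B}+2\tau_{\mathcal B}/R\qquad\text{for all }t. \tag{7}
$$

Now set $K\triangleq\lceil R/8\rceil$ and

$$
\Phi(t)\triangleq\max_{|\mathcal A|\le K}\Big\{\sum_{i\in\mathcal A}\Big(b_i-\frac{r_i}R-\frac14\Big)+\frac1R\binom{|\mathcal A|}2\Big\},
$$

where the empty set is allowed. Let $\mathcal A$ be a maximizer, of size $a$. Deleting an element cannot increase the objective, so

$$
b_i-\frac{r_i}R\ge\frac14-\frac{a-1}R>\frac18\qquad(i\in\mathcal A). \tag{8}
$$

In particular, $b_i>1/8$ and $w_i>1/8$ on $\mathcal A$, and so $\mathcal A\subseteq\mathcal B$. This forces $\mathcal A=\emptyset$ at time $0$, so $\Phi(0)=0$. Testing a single endpoint of $e$ gives $\Phi(t_*)\ge\frac9{16}-\frac14>\frac14$.

If some maximizer has size $K$ at some time, then $W\ge K/64\ge R/512$ at that time, and (7) implies (5).

Otherwise, any server $j\notin\mathcal A$ can be added to a maximizer, and this cannot increase the objective either. Hence $b_j-r_j/R\le\frac14-a/R$. If $j$ is adjacent to $i\in\mathcal A$, then (8) gives

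$$
b_i-b_j\ge(r_i-r_j+1)/R\ge0 .
$$

By (6), $\sum_{i\in\mathcal A}\dot b_i\le\varepsilon$, whether the active link has zero, one or two endpoints in $\mathcal A$. Being a maximum of finitely many Lipschitz functions, $\Phi$ is Lipschitz, and almost everywhere its derivative equals that of a maximizing term. Thus $\dot\Phi\le\varepsilon$, so $E_{\mathcal B}\ge1/4$ and (5) holds. ∎

Comparing Lemmas 2 and 3 at all levels yields the convergence bound.

**Theorem 1.** *For every connected graph $G$ and every integer $R\ge1$,*

$$
T_\alpha(G)\le\frac C\alpha\Big(\frac1{h_R^2}+\frac D{R^2h_R}\Big). \tag{9}
$$

*Proof.* Write $h=h_R$ and $N(b)\triangleq\#\{i:x_i(0)\ge b\}$. Suppose first that $N\triangleq N(2)\le D/2$. At least $hN$ links with disjoint balls leave the set $\{i:x_i(0)\ge2\}$. At most $n$ of these balls contain a server that starts in $J$, and Lemma 3 applies to the others. An active link meets at most two balls, so $\sum_{\mathcal B}E_{\mathcal B}\le16\int_Jf$ by (3). Summing (5) and using Lemma 2, we obtain

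$$
hN\le C\big(\sigma+\sigma^2/R^2\big).
$$

Hence $\sigma\ge c\min\{hN,R\sqrt{hN}\}\ge\kappa N$, where

$$
\kappa\triangleq c\min\big\{h,R\sqrt{h/D}\big\}\le1 .
$$

The properties in Lemma 1 are invariant under affine changes of the values. Consider any bounded open interval $J'$ whose right endpoint $b$ satisfies $N(b)\le D/2$, and let $n(J')$ count the initial values in it. Rescaling $J'$ to $J$ gives

$$
\kappa N(b)\le n(J')+\frac{16}{\alpha|J'|^2}\int_{J'}f. \tag{10}
$$

Shift the values so that $0$ is a median of $\mathbf x(0)$, and put $N_l\triangleq N(2^l)\le D/2$ for $l\in\mathbb Z$. If $N_{l+1}>0$, cut $(2^l,2^{l+1})$ into

$$
p\triangleq\Big\lceil\frac{2N_l}{\kappa N_{l+1}}\Big\rceil\le\frac{3N_l}{\kappa N_{l+1}}
$$

equal intervals and sum (10) over them. The left sides total at least $p\kappa N_{l+1}$. The terms $n(J')$ total at most $N_l\le p\kappa N_{l+1}/2$. Therefore

$$
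\int_{2^l}^{2^{l+1}}f\ \ge\ \frac{\alpha\kappa4^lN_{l+1}}{32p}\ \ge\ \frac{\alpha\kappa^2}{96}\cdot\frac{4^lN_{l+1}^2}{N_l}.
$$

The sum $\Sigma\triangleq\sum_l4^lN_l$ is finite and at least $\frac14\|\mathbf x(0)_+\|^2$. Since $\sum_l4^lN_{l+1}=\Sigma/4$, the Cauchy–Schwarz inequality gives $\sum_{l:N_l>0}4^lN_{l+1}^2/N_l\ge\Sigma/16$. Thus

$$
\int_0^\infty f\ge c\alpha\kappa^2\|\mathbf x(0)_+\|^2 .
$$

Applying the same argument to $-\mathbf x$ bounds $\int_{-\infty}^0f$ in terms of the negative part. By (3) and $\|\mathbf x(0)\|^2\ge V(\mathbf x(0))$, every round satisfies

$$
V(\mathbf x(1))\le(1-c\alpha\kappa^2)V(\mathbf x(0)).
$$

Hence $T_\alpha(G)\le C/(\alpha\kappa^2)$, which is (9). ∎

*Remark 1.* Taking $R=1$ gives $T_\alpha(G)\le CD/(\alpha h_1)$. This is never worse in order than the $D^2/\alpha$ bound of [5], and it is $O(D/\alpha)$ on bounded-degree expanders. Going below linear requires a growing $R$.

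*Remark 2.* The training analysis in [2] depends on the topology through the norms $\rho_{s,k-1}$. For equal cluster data sizes, these are $\|\prod_{l=s}^{k-1}\mathbf P_l-\frac1D\mathbf 1\mathbf 1^{\mathrm T}\|_{\mathrm{op}}$. They are estimated there by the second eigenvalue of a single $\mathbf P_k$, which equals $1$ unless the triggering server is adjacent to all others. If every $B$ consecutive iterations form a round, then $\sum_s\rho_{s,k-1}\le2BT_\alpha(G)$, so (9) supplies a finite estimate on every connected graph.

## IV. Slow Aggregation Schedules

We now construct rounds that use every link but barely reduce the disagreement. They can always be implemented by pairwise gossip. Under the following assumption, they can also be implemented by the rule (2), solely by choosing the order in which the clusters finish.

**Assumption 1.** *The graph has maximum degree at most $\Delta$, $\psi(\delta)\to0$ as $\delta\to\infty$, and $\alpha\le\frac{\psi(1)}{(\Delta+1)\psi(0)}$.*

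The function $\psi(\delta)=\frac1{2(\delta+1)}$ used in [2] qualifies with $\alpha=\frac1{2(\Delta+1)}$.

A *step* is a partition of the servers into connected parts. We identify it with the orthogonal projection $\boldsymbol\Pi$ that averages within each part. A *cycle* consists of steps $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_M$ and reference vectors $\mathbf z_0,\dots,\mathbf z_M=\mathbf z_0$ such that:

- every link lies inside a part of some step;
- $\boldsymbol\Pi_j\mathbf z_j=\boldsymbol\Pi_j\mathbf z_{j-1}$ for every $j$.

In particular, a step may permute the reference values within its parts. The *cost* of a cycle is $Q\triangleq\sum_{j=1}^M\|\mathbf z_j-\boldsymbol\Pi_j\mathbf z_j\|^2$.

**Lemma 4.** *Every cycle satisfies $4Q\,T_\alpha(G)\ge V(\mathbf z_0)$, even if only pairwise gossip is allowed. The same holds for $T^\psi_\alpha(G)$ under Assumption 1, provided that for some server $o$, every step has a part containing $\mathcal N_o\cup\{o\}$.*

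*Proof.* Start from $\mathbf x_0=\mathbf z_0$ and let $\mathbf x_j=\boldsymbol\Pi_j\mathbf x_{j-1}$, repeating the cycle periodically. Then

$$
\mathbf x_j-\mathbf z_j=\boldsymbol\Pi_j(\mathbf x_{j-1}-\mathbf z_{j-1})-(\mathbf z_j-\boldsymbol\Pi_j\mathbf z_j),
$$

and the two terms are orthogonal. After $t$ repetitions, the state $\mathbf x$ therefore satisfies $\|\mathbf x-\mathbf z_0\|^2\le tQ$. If $4tQ<V(\mathbf z_0)$, the triangle inequality gives $\sqrt{V(\mathbf x)}>\frac12\sqrt{V(\mathbf z_0)}$.

This inequality is strict. It thus suffices to approximate each step arbitrarily well by iterations that give every link inside a part weight at least $\alpha$ at least once. Each repetition of the cycle then becomes a round.

For pairwise gossip, run repeatedly through the links inside each part. The product converges to the step by Theorem 1, applied to each part.

For the rule (2), treat the parts $\mathcal C$ with at least two servers one at a time, in two phases.

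1. Let $o$ trigger $N$ times. This mixes values only within the part containing $o$, and it makes the staleness of every other server at least $N$.
2. Run $N'$ times through the links $\{j,d\}$ inside $\mathcal C$, each time letting $j$ trigger and then $d$.

In the second phase, $j$ has staleness $1$ when $d$ triggers, so their link receives weight at least $\alpha$. If $o\notin\mathcal C$, then $o$ has no neighbor in $\mathcal C$. Hence every link leaving $\mathcal C$ has weight at most $\psi(N)/\psi(0)$ in this phase. Deleting these weights leaves $N'$ rounds on the subgraph induced by $\mathcal C$. By Theorem 1, these approximate averaging on $\mathcal C$ when $N'$ is large, uniformly over the weights. For fixed $N'$, the error caused by the deletion vanishes as $N\to\infty$.

The first phase preserves the mean of each part and does not increase its disagreement. The whole sequence therefore approximates the step. ∎

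We apply this lemma to two cycles, one for small diameters and one for large diameters.

**Theorem 2.** *Every connected graph $G$ of diameter $\ell$ satisfies*

$$
T_\alpha(G)\ge c\max\Big\{\frac D\ell,\ \frac{\ell^2}{\log^2D}\Big\}, \tag{11}
$$

*even if only pairwise gossip is allowed. Under Assumption 1, the same bound holds for $T_\alpha^\psi(G)$ with $c/\Delta$ in place of $c$.*

*Proof.* Let $o$ be a server at distance $\ell$ from some other server. Put $\mathcal O=\{o\}$ for the first statement and $\mathcal O=\mathcal N_o\cup\{o\}$ for the second. Every step below has a part containing $\mathcal O$.

*1) The bound $D/\ell$.* Let $s\triangleq\ell+|\mathcal O|$. We prove the lower bound $cD/s$, and may assume $s\le D$.

Take a shortest-path tree rooted at $o$. List the servers in depth-first preorder, and then move $\mathcal O$ to the front of the list. Cut the list into consecutive blocks $\mathcal K_1,\dots,\mathcal K_m$ of size $s$, the last possibly shorter, so that $m\le2D/s$. Let $\hat{\mathcal K}_j$ consist of $\mathcal O$, $\mathcal K_j$ and all their ancestors. This set is connected and contains $o$, and $\hat{\mathcal K}_1=\mathcal K_1$.

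Consider $j\ge2$ and a server $a\in\hat{\mathcal K}_j\setminus(\mathcal O\cup\mathcal K_j)$. Its subtree occupies a consecutive stretch of the list, which starts before $\mathcal K_j$ and meets $\mathcal K_j$. So $a$ lies on the tree path from $o$ to the last server of $\mathcal K_{j-1}$. It follows that

$$
\hat{\mathcal K}_j\subseteq\hat{\mathcal K}_{j-1}\cup\mathcal K_j,\qquad|\hat{\mathcal K}_j|\le2s .
$$

Let $\mathbf z_0$ assign to each server its position in the list. The cycle consists of $m$ passes. Pass $i$ uses the connected sets $\mathcal C_j\triangleq\hat{\mathcal K}_j\cup\hat{\mathcal K}_{\min\{i,j\}}$ for $j=1,\dots,m$. With $\mathcal C_0\triangleq\emptyset$, they satisfy

$$
\mathcal K_j\subseteq\mathcal C_j\subseteq\mathcal C_{j-1}\cup\mathcal K_j,\qquad|\mathcal C_j|\le4s. \tag{12}
$$

Step $j$ of the pass has the part $\mathcal C_j$, and all its other parts are singletons. For $j<m$, it permutes the reference values within $\mathcal C_j$ so that the subset $\mathcal C_{j+1}\setminus\mathcal K_{j+1}$ receives the largest ones. Step $m$ leaves them unchanged.

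We claim that when step $j$ begins, $\mathcal C_j$ holds the $|\mathcal C_j|$ largest of the numbers $1,\dots,|\mathcal K_1\cup\dots\cup\mathcal K_j|$. This is clear for $j=1$. After step $j$, the largest of these numbers sit on $\mathcal C_{j+1}\setminus\mathcal K_{j+1}$. By (12), the block $\mathcal K_{j+1}$ is still untouched, so it holds the next $|\mathcal K_{j+1}|$ integers. The claim follows by induction.

Each step thus involves at most $4s$ consecutive integers and costs at most $64s^3$. The pass ends by performing the same steps in reverse order with the inverse permutations. This restores $\mathbf z_0$ at the same cost.

For $i\le j$, the blocks $\mathcal K_i$ and $\mathcal K_j$ lie in a common part during pass $i$. Hence every link is covered, and the passes form a cycle with

$$
Q\le128m^2s^3\le512D^2s,\qquad V(\mathbf z_0)=\frac{D(D^2-1)}{12}\ge\frac{D^3}{16}.
$$

Lemma 4 gives the lower bound $2^{-15}D/s$.

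*2) The bound $\ell^2/\log^2D$.* Let $r_i$ be the distance from $i$ to $\mathcal O$, and let $r\triangleq\max_ir_i\ge\ell-1$. We may assume $r\ge2\log(2D)$, since otherwise the bound is trivial. Put $\lambda\triangleq2\log(2D)/r\le1$.

Choose a common sign so that $u_i\triangleq\pm(r_i-r/2)$ is positive for at most $D/2$ servers, and let $\mathbf z$ have entries $z_i\triangleq(e^{\lambda u_i}-1)_+$. Its support has size at most $D/2$, so $V(\mathbf z)\ge\|\mathbf z\|^2/2$. Its largest entry is $2D-1$, so $\|\mathbf z\|^2\ge D$.

Use two steps, whose parts are the connected components of the level sets of $\lfloor r_i/2\rfloor$ and of $\lceil r_i/2\rceil$, respectively. Together they cover every link. Keep the reference vector equal to $\mathbf z$. Within a part, $z_i+1$ varies by a factor of at most $e^\lambda\le1+2\lambda$. Hence

$$
Q\le8\lambda^2\sum_i(z_i+1)^2\le32\lambda^2\|\mathbf z\|^2\le64\lambda^2V(\mathbf z).
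$$

Lemma 4 gives the lower bound $1/(256\lambda^2)$, which completes the proof. ∎

*Remark 3.* Some expanders are slow under (2) even when $\psi$ is constant and $\alpha=1/4$. Place two servers on every edge of a cubic expander $G_0$. The result is again an expander, and the closed neighborhoods of the original vertices partition it into groups of four.

For a connected set $\mathcal C$ in $G_0$, repeatedly trigger the servers in $\mathcal C$ and those on edges inside $\mathcal C$. In the limit, this averages the union of the corresponding groups and touches no other server. The first cycle above, built on $G_0$ with values constant on groups, therefore gives $T^\psi_\alpha=\Omega(D/\log D)$. Every server triggers in each of its rounds.

## V. Topology Design

Theorem 2 points to graphs of diameter about $D^{1/3}$. We build them using a theorem of Bollobás [11]: there is $c_0>0$ such that, for every sufficiently large even $m$, some cubic graph on $m$ vertices has at least $c_0|\mathcal U|$ edges leaving each vertex set $\mathcal U$ with $|\mathcal U|\le m/2$.

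For large $D$, take such a graph with $m=2\lceil D^{2/3}\rceil$, and call its vertices *junctions*. Distribute the remaining $D-m$ servers as evenly as possible along its edges. Each edge becomes a *chain* of $R$ or $R+1$ links, where $R=\Theta(D^{1/3})$. Denote the resulting graph by $G_D$.

**Lemma 5.** *The graph $G_D$ satisfies $h_R\ge c/R$.*

*Proof.* Let $0<|\mathcal A|\le D/2$. Call a chain, including its two junctions, *mixed* if it meets both $\mathcal A$ and its complement. Let $b$ be the number of mixed chains, and let $\mathcal U$ be the set of junctions in $\mathcal A$.

If $|\mathcal U|\le m/2$, then $b\ge c_0|\mathcal U|$. Every server of $\mathcal A$ lies on a mixed chain or on a chain with both junctions in $\mathcal U$, so

$$
|\mathcal A|\le(R+2)\big(b+\tfrac32|\mathcal U|\big)\le CRb .
$$

If $|\mathcal U|>m/2$, the same argument bounds the size of the complement of $\mathcal A$, which is at least $|\mathcal A|$. In both cases $b\ge c|\mathcal A|/R$.

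Choose one link leaving $\mathcal A$ on each mixed chain. Its ball lies within that chain and the interiors of the adjacent chains. Two such balls can meet only if their chains are adjacent or have a common adjacent chain. Each ball therefore meets at most $12$ others, and a greedy choice gives $\beta_R(\mathcal A)\ge b/13$. ∎

We can now answer the design question.

**Theorem 3.** *For all $D\ge2$ and $\alpha\in(0,1/2]$,*

$$
c\Big(\frac D{\log D}\Big)^{2/3}\le\min_GT_\alpha(G)\le\frac C\alpha D^{2/3},
$$

*where the minimum is over all connected graphs on $D$ servers. The upper bound is attained with maximum degree at most three. Both bounds remain valid for pairwise gossip alone. For $\Delta\ge3$, they also hold for the minimum of $T^\psi_\alpha(G)$ under Assumption 1, with $c/\Delta$ in place of $c$.*

*Proof.* For large $D$, Theorem 1 and Lemma 5 give

$$
T_\alpha(G_D)\le\frac C\alpha\Big(R^2+\frac DR\Big)\le\frac C\alpha D^{2/3}.
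$$

For the finitely many remaining values of $D$, apply Theorem 1 to a path. The lower bounds follow from Theorem 2, because

$$
\max\Big\{\frac D\ell,\frac{\ell^2}{\log^2D}\Big\}\ge\Big(\frac D\ell\Big)^{2/3}\Big(\frac{\ell^2}{\log^2D}\Big)^{1/3}=\Big(\frac D{\log D}\Big)^{2/3}.\qquad∎
$$

*Remark 4.* The table compares several topologies for fixed $\alpha$. Its entries follow from Theorems 1–3, except for the lower bound for the ring. That bound follows from the second cycle in the proof of Theorem 2 with $z_i=r_i$, for which $Q=O(D)$ and $V(\mathbf z)=\Theta(D^3)$.

| Topology | Lower bound on $T_\alpha$ | Upper bound on $T_\alpha$ |
|---|---|---|
| Ring | $\Omega(D^2)$ | $O(D^2)$ |
| Complete graph | $\Omega(D)$ | $O(D)$ |
| Bounded-degree expander | $\Omega(D/\log D)$ | $O(D)$ |
| Subdivided expander $G_D$ | $\Omega((D/\log D)^{2/3})$ | $O(D^{2/3})$ |

The graph $G_D$ has only $D+O(D^{2/3})$ links. Deleting almost all links of a fully connected backhaul can thus improve its worst-case consensus time by a factor of order $D^{1/3}$.

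## VI. Conclusions

We studied the choice of server topology for asynchronous SD-FEEL when speeds vary arbitrarily. The optimal consensus time has exponent $2/3$, and it is attained by subdivided expanders, while ordinary expanders and the complete graph have exponent $1$. These results concern the aggregation step and do not assert an optimal end-to-end training rate.

Two questions remain open. The first is to close the factor $\log^{2/3}D$ in Theorem 3. The second is whether the lower bound holds for every bounded-degree graph under the rule (2) when $\psi$ is bounded away from zero. The upper bound already covers that case.
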